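# Tucker Decomposition Without Completion: Minimax Rates for Learning the Factor Matrices From Random Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Completing an $N$th-order $I\times\cdots\times I$ tensor of multilinear rank $(R,\ldots,R)$ requires on the order of $R^N$ entries, one for each entry of the core. We show that the factor matrices can be learned from far fewer entries when the core is large. We observe $m$ independent, uniformly located, possibly noisy entries with conditional second moment at most one. The loss is the excess mean squared error of the best Tucker approximation that uses the estimated factors. No low-rank, incoherence, or conditioning assumption is made. For fixed $N\ge3$ and $2\le R\le cI$, the minimax risk is
$$\min\left\{1,\ \frac{RI+\sqrt{R^{N+1}I}}{m}+\frac{R}{\sqrt m}\right\}$$
up to a factor $O(\log^3m)$, and up to a constant when $m\le R^N$. Hence a small fixed error takes $\Theta(RI+\sqrt{R^{N+1}I})$ entries. The second term is the geometric mean of the sizes of the core and of one factor. The estimators attaining these rates take exponential time. For exactly low-rank tensors, a polynomial-time method reaches the same sample size, up to logarithms, if side information such as a similarity graph supplies $O(R)$-dimensional subspaces whose principal cosines with the true factors are bounded below.

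***Index Terms*—** Graph side information, minimax rate, partial observation, sample complexity, tensor completion, Tucker decomposition.

## I. Introduction

A TUCKER decomposition describes a tensor by $N$ factor matrices of size $I\times R$ and a core with $R^N$ entries [2]. The factors embed the objects of each mode, and they are often the output that is wanted, for example in clustering and multirelational learning. Liu *et al.* [1] formulated the problem of simultaneous tensor learning and decomposition, in which one predicts the missing entries and finds the factors from the same observations. Their sample size, $R^N+NRI$ times a logarithm, pays for both the core and the factors. In their fourth- and fifth-order experiments, the core is the larger part.

The term $R^N$ is unavoidable for prediction. We ask whether it is also needed for decomposition. Counting parameters suggests that it is: with fewer than $R^N$ observations, the core alone has more unknowns than there are equations, whatever factors are proposed.

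To our knowledge, existing guarantees for uniformly sampled Tucker tensors fall into two groups. Those in the first group complete the tensor, and therefore use at least $R^N$ entries [1], [3]–[5]. Those in the second group estimate the column space of an unfolding by a spectral method [4]–[7]. They compare entries that share a fiber, and use at least on the order of $I^{N/2}$ entries. One-sided matrix completion [8] is based on the same comparison. There is evidence that the exponent $N/2$ is a barrier for efficient completion [9], and subspace information has been used to assist completion [10].

In this paper, we determine the statistical cost of the factors alone. Our contributions are as follows.

1. We prove a partial observation theorem for decomposition. For fixed $N$ and fixed accuracy, $O(RI+\sqrt{R^{N+1}I})$ entries suffice to estimate the energy captured by *every* choice of factor matrices. The tensor is arbitrary, and the observations need only a bounded conditional second moment.
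2. For fixed $N\ge3$ and $2\le R\le cI$, we find the minimax risk at every sample size up to $O(\log^3m)$, and up to a constant when $m\le R^N$. When $R^{N-1}\ge I$, we also show that order $\sqrt{R^{N+1}I}$ entries are needed for a family of noiseless, exactly low-rank tensors with Gaussian entries.
3. For exactly low-rank tensors with side subspaces of dimension $O(R)$ and constant principal cosines, we reach this sample size in polynomial time, up to logarithms.

For example, let $N=6$ and $R=\sqrt I$. Both groups of earlier results then use at least order $I^3$ entries, whereas $\Theta(I^{9/4})$ entries are necessary and sufficient for the factors. At that sample size, no method predicts the entries appreciably better than the zero tensor in the worst case.

Square-root savings are known in other problems. Kong and Valiant [11] estimate the accuracy of a linear model from fewer samples than are needed to fit it. The closest result that we know is due to Beretta, Harms, and Koch [12]. They find the relevant variables of a noiseless Boolean $k$-junta from $\Theta(\sqrt{2^k\log\binom nk}+\log\binom nk)$ samples, at constant accuracy, by testing for collisions. Our candidates form a continuum of subspaces, they can be arbitrarily coherent, and none of them need fit the tensor.

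The paper is organized as follows. Section II fixes notation, and Section III states the problem and the main results. Section IV gives the algorithms. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. Notation and Background

### A. Tucker Projections

We write $\mathcal X_{(n)}$ for the mode-$n$ unfolding and $\mathrm{Id}$ for an identity matrix. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Tensors are identified with vectors in $\mathbb R^{I^N}$, with Euclidean norm $\|\cdot\|$. Put
$$D=R^N,\qquad D'=R^{N-1}.$$
Constants $C$ are absolute, constants $C_N,c_N$ depend only on $N$, and their values may change from line to line.

Let $\mathfrak P$ be the set of operators $P=P_1\otimes\cdots\otimes P_N$, where each $P_n$ is an orthogonal projection on $\mathbb R^I$ of rank at most $R$. If $P_n=U_nU_n^T$, then $P\mathcal X$ is the best Tucker approximation of $\mathcal X$ with factors $U_1,\ldots,U_N$. Every $P\in\mathfrak P$ has rank at most $D$.

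### B. Standard Inequalities

We use the following facts [18]–[20].

**(F1)** If a function $f$ of $K$ independent variables changes by at most one when one variable changes, then each tail of $f-\mathbb Ef$ at level $s$ has probability at most $e^{-2s^2/K}$.

**(F2)** Let $z_1,\ldots,z_K$ be independent centered vectors with covariance $\Gamma$, and let $\epsilon_a$ be independent random signs. For a bounded set $\mathcal V$, symmetrization and contraction give
$$\mathbb E\sup_{v\in\mathcal V}\sum_a|\langle z_a,v\rangle|\le K\sup_{v\in\mathcal V}\|\Gamma^{1/2}v\|+4\,\mathbb E\sup_{v\in\mathcal V}\Big|\Big\langle\sum_a\epsilon_az_a,v\Big\rangle\Big|.$$

**(F3)** Let $Y$ be a sum of independent centered $d_1\times d_2$ matrices, each of spectral norm at most $b$. Put $v=\max\{\|\mathbb EYY^T\|_2,\|\mathbb EY^TY\|_2\}$. Then
$$\mathbb E\|Y\|_2\le\sqrt{2v\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2).$$

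**(F4)** The mutual information $\mathrm{MI}(A;Y)$ is at most the mean Kullback–Leibler (KL) divergence from the law of $Y$ given $A$ to any fixed law. Suppose that an event has probability at most $e^{-s}$ when $A$ and $Y$ are drawn independently from their marginals. Then its actual probability is at most $(\mathrm{MI}(A;Y)+\log2)/s$.

## III. The Factor Learning Problem

### A. Model

*Definition 1:* We observe independent, identically distributed pairs $(\omega_t,y_t)$, $t=1,\ldots,m$. The location $\omega_t$ is uniform on $[I]^N$, and
$$\mathbb E[y_t\mid\omega_t]=\mathcal X_{\omega_t},\qquad\mathbb E[y_t^2\mid\omega_t]\le1.\tag{1}$$

This model includes noiseless entries of any tensor bounded by one, binary links, and heavy-tailed noise of varying size. Define
$$\theta=I^{-N/2}\mathcal X,\qquad\xi_t=I^{N/2}y_te_{\omega_t},$$
where $e_\omega$ is a coordinate tensor. By (1),
$$\|\theta\|\le1,\qquad\mathbb E\xi_t=\theta,\qquad\mathbb E\xi_t\xi_t^T\preceq\mathrm{Id}.\tag{2}$$

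*Definition 2:* The energy captured by $P\in\mathfrak P$ is $q(P)=\|P\theta\|^2$, and $q^*=\max_{\mathfrak P}q$. The excess error of $P$ is
$$\mathcal E(P)=q^*-q(P)=\frac{\|\mathcal X-P\mathcal X\|_F^2-\min_{\mathcal T}\|\mathcal X-\mathcal T\|_F^2}{I^N},$$
where $\mathcal T$ ranges over tensors of multilinear rank at most $(R,\ldots,R)$. The minimax risk $\mathfrak R(m)$ is the infimum, over estimators $\widehat P\in\mathfrak P$, of the supremum of $\mathbb E\,\mathcal E(\widehat P)$ over all laws satisfying (1).

Thus the factors are judged together with their best core, which the estimator need not supply.

### B. Main Results

Let
$$\psi(m)=\frac{RI+\sqrt{R^{N+1}I}}{m}+\frac R{\sqrt m}.$$

*Theorem 1:* There is an absolute constant $C_0$ such that the following hold for $N\ge3$, $2\le R\le I/C_0$, and $m\ge2$.

1. $c_N\min\{1,\psi(m)\}\le\mathfrak R(m)\le C_N\,\psi(m)\log^3m$.
2. If $m\le R^N$, then $\mathfrak R(m)$ equals $\min\{1,\sqrt{R^{N+1}I}/m\}$ up to factors depending only on $N$.
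3. For fixed $0<\varepsilon<c_N$, the least $m$ with $\mathfrak R(m)\le\varepsilon$ is $\Theta(RI+\sqrt{R^{N+1}I})$, with constants depending on $N$ and $\varepsilon$.

The upper bounds hold for all $N\ge2$ and $1\le R\le I$.

The next theorem concerns noiseless, exactly low-rank tensors. It separates completion from decomposition, and shows that noise is not the cause of the square-root term.

*Theorem 2:* Let $N\ge2$, and suppose that $R$ divides $I$.

1. There is a distribution on $\{\pm1\}$-valued tensors of multilinear rank at most $(R,\ldots,R)$, with fixed factor matrices, under which every estimator based on $m$ noiseless entries satisfies
$$I^{-N}\,\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2\ge1-m/R^N.$$
2. Suppose also that $I\ge C_0R$. There is a distribution on tensors $\mathcal Z$ of multilinear rank at most $(R,\ldots,R)$, with standard normal marginals, that has the following property. If $m\le c_N\min\{R^N,\sqrt{R^{N+1}I}\}$, then every estimator $\widehat P$ based on $m$ noiseless entries satisfies $\|\widehat P\mathcal Z\|_F^2\le\frac12\|\mathcal Z\|_F^2$ with probability at least $1/20$.

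*Remark 1:* When $R^{N-1}\gg I$, there is a range $\sqrt{R^{N+1}I}\ll m\ll R^N$. Throughout it, the factors are learned with vanishing error, while the worst-case prediction error tends to its trivial value.

## IV. Algorithms

### A. Estimating a Quadratic Form

The energy $q(P)=\theta^TP\theta$ is a quadratic form, so it can be estimated from pairs of observations without estimating $P\theta$. To search over all $P$, we need failure probabilities of order $e^{-RI}$, and the vectors $P\xi_t$ can have heavy tails even when $y_t$ is bounded.

The pairwise statistic is analyzed for Gaussian and bounded data in [13]. The median-of-means version in [14] has a quadratic error term of order $\sqrt D\,k/m$ at confidence $1-e^{-k}$, whereas we need $\sqrt{Dk}/m$. We therefore combine block means [14], [15] with trimming in the spirit of [16].

Let $M\succeq0$, let $k\ge1$ be an integer, and put $K=32k$. If $m<K$, set $\widehat Q(M,k)=0$. Otherwise, form $K$ disjoint blocks of $\lfloor m/K\rfloor$ observations, and let $Z_a$ be the mean of $M^{1/2}\xi_t$ over block $a$. For subsets $A,B\subseteq[K]$, define
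$$Q(B)=\frac{\sum_{a\ne b\in B}\langle Z_a,Z_b\rangle}{|B|(|B|-1)},\qquad\widehat Q(M,k)=\min_{|A|\ge3K/4}\ \max_{B\subseteq A,\ |B|\ge K/2}Q(B).\tag{3}$$
For a symmetric $M$ with positive and negative parts $M_\pm$, set $\widehat Q(M,k)=\widehat Q(M_+,k)-\widehat Q(M_-,k)$.

*Lemma 1:* Let $M$ be symmetric, with $\operatorname{rank}M\le2D$ and $\|M\|_2\le\delta$. With probability at least $1-2e^{-k}$,
$$|\widehat Q(M,k)-\theta^TM\theta|\le C\left(\|M\theta\|\sqrt{\frac km}+\delta\,\frac{\sqrt{Dk}+k}m\right).\tag{4}$$

The proof is in Appendix A.

### B. Chained Estimation of the Energy

**Algorithm 1.** *Input:* the observations and an integer $k$.

1. Put $h=\lceil\log_2m\rceil$. For $0\le j\le h$, let $\mathcal N_j\subset\mathfrak P$ be the $2^{-j}$-net in spectral norm given by Lemma 2.
2. For $P\in\mathcal N_j$ with $j\ge1$, let its parent $\pi(P)$ be a nearest element of $\mathcal N_{j-1}$. For $P\in\mathcal N_0$, let $\pi(P)=0$.
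3. Starting from $\widehat q_{-1}(0)=0$, compute
$$\widehat q_j(P)=\widehat q_{j-1}(\pi(P))+\widehat Q(P-\pi(P),(j+1)k),\qquad P\in\mathcal N_j.$$
4. For $P\in\mathfrak P$, let $\widehat q(P)$ be the value of $\widehat q_h$ at a nearest element of $\mathcal N_h$, clipped to $[0,1]$.

*Output:* the function $\widehat q$ and a maximizer $\widehat P\in\mathcal N_h$ of it.

This algorithm and its refinement in Section V-C use exhaustive search. Their running times are exponential in $RI$.

### C. Extension to Graph Side Information

The regularized model of [1] assumes that the factors are smooth with respect to graph Laplacians $L_n$. Such an assumption can replace the search. Suppose that we are given $I\times J$ matrices $V_n$ with orthonormal columns, and a number $\gamma>0$, such that
$$\|V_n^Tu\|\ge\gamma\|u\|\quad\text{for every }u\text{ in the column space of }\mathcal X_{(n)}.\tag{5}$$
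For instance, let $V_n$ contain the $J$ lowest eigenvectors of $L_n$, and let $\lambda>0$ be the next eigenvalue. Then (5) holds if $u^TL_nu\le(1-\gamma^2)\lambda\|u\|^2$ on that column space.

We describe the method for mode 1. Put $V=V_2\otimes\cdots\otimes V_N$, ordered as the columns of the unfolding, and let $\zeta_t=(\xi_t)_{(1)}V$. For a matrix $F$ and a batch of $s=\lfloor m/2\rfloor$ observations, define
$$\widehat\mu(F)=\frac1s\sum_t\zeta_tF\ \mathbf 1\{\|\zeta_tF\|_F\le\sqrt s\,\|F\|_F\}.$$

**Algorithm 2.**

1. From the first batch, compute $\widehat B=\widehat\mu(\mathrm{Id})$. Let $\Pi$ be a rank-$R$ leading left singular projection of $\widehat B$.
2. From the second batch, compute $\widehat G=\widehat\mu(\widehat B^T\Pi)+\widehat\mu(\widehat B^T(\mathrm{Id}-\Pi))$.
3. Let $\widehat P_1$ project onto $R$ leading eigenvectors of $\widehat G+\widehat G^T$.
4. Repeat for the other modes.

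This is a step of higher order orthogonal iteration in which the Gram matrix is estimated from two independent batches.

*Theorem 3:* Suppose that (1) and (5) hold, that $m\ge2$, and that $\mathcal X$ has multilinear rank at most $(R,\ldots,R)$. For fixed $N$, Algorithm 2 runs in polynomial time and satisfies
$$\mathbb E\,\mathcal E(\widehat P)\le C_N\gamma^{2-2N}\left(\sqrt{\frac{RI}m}+\log^2(2I)\,\frac{RI+R\sqrt{J^{N-1}I}}m\right).$$

The proof is in Appendix B. For $J=O(R)$ and constant $\gamma$, a fixed accuracy takes $O((RI+\sqrt{R^{N+1}I})\log^2I)$ entries. Without side information, one can take $J=I$ and $\gamma=1$, which gives the sample size $O(RI^{N/2}\log^2I)$.

## V. Recovery Guarantees

### A. Covering Numbers of Tucker Projections

*Lemma 2:* For $0<\delta\le1$, the set $\mathfrak P$ has a $\delta$-net in spectral norm of size at most $(12N/\delta)^{NRI}$. If the range of each $P_n$ is restricted to a fixed $L$-dimensional subspace, then $I$ may be replaced by $L$.

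*Proof:* By comparison of volumes, the $I\times r$ matrices with orthonormal columns have a $(\delta/2N)$-net of size at most $(6N/\delta)^{rI}$. Moreover, $\|UU^T-VV^T\|_2\le2\|U-V\|_2$ for such matrices. There are $R+1\le2^{RI}$ possible ranks. Take the product of the $N$ nets and change one mode at a time. ∎

The nearly optimal projections form a much smaller set when distance is measured by
$$\rho(P,Q)=\|(P-Q)\theta\|.$$
The following bound does not involve $I$ or the size of the core.

*Lemma 3:* If $0<\delta\le1$ and $\eta\le\delta^2$, then $\{P:\mathcal E(P)\le\eta\}$ is covered by at most
$$\exp\big(2NR^2\delta^{-2}\log(12N/\delta)\big)$$
balls of $\rho$-radius $6\sqrt N\delta$.

*Proof:* Let $L=\min\{I,\lceil R/\delta^2\rceil\}$, and let $\Pi_n$ be a rank-$L$ leading left singular projection of $\theta_{(n)}$. Since $\|\theta\|\le1$,
$$\|(\mathrm{Id}-\Pi_n)\theta_{(n)}\|_2\le\delta/\sqrt R.\tag{6}$$

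Fix $P$ with $\mathcal E(P)\le\eta$, and put $T=P\theta$. For a mode $n$, let $B$ be the mode-$n$ unfolding of $\theta$ after all $P_j$ with $j\ne n$ have been applied. Thus $T_{(n)}=P_nB$. Let $W$ project onto the row space of $P_nB$, so that $\operatorname{rank}W\le R$.

The sum of the $R$ largest squared singular values of $B$ is at most $q^*$, because we may replace $P_n$ by a leading singular projection. Therefore,
$$\|BW-T_{(n)}\|_F^2=\|BW\|_F^2-\|P_nB\|_F^2\le\eta.$$
By (6), $\|(\mathrm{Id}-\Pi_n)BW\|_F\le\delta$. It follows that $\|(\mathrm{Id}-\Pi_n)T_{(n)}\|_F\le2\delta$.

Let $T'=(\Pi_1\otimes\cdots\otimes\Pi_N)T$. Write $T-T'=\sum_nT_n$, where $T_n$ is obtained from $T$ by applying $\Pi_1,\ldots,\Pi_{n-1}$ and $\mathrm{Id}-\Pi_n$ in their respective modes. These tensors are mutually orthogonal and have norm at most $2\delta$. The mode-$n$ unfolding of $T_n$ has rank at most $R$, and its columns lie in $\ker\Pi_n$. Hence (6) gives $|\langle\theta,T_n\rangle|\le2\delta^2$. Consequently,
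$$\|T-T'\|\le2\sqrt N\delta,\qquad\langle\theta,T'\rangle\ge q(P)-2N\delta^2.$$

Let $P_n'$ project onto the range of $\Pi_nP_n$, and let $P'=P_1'\otimes\cdots\otimes P_N'$. Then $P'T'=T'$ and $\|T'\|^2\le q(P)$, so
$$\|P'\theta-T'\|^2=q(P')-2\langle\theta,T'\rangle+\|T'\|^2\le\eta+4N\delta^2.$$
Thus $\rho(P,P')\le5\sqrt N\delta$. Finally, cover the possible $P'$ within spectral distance $\delta$ by Lemma 2, using $L\le2R/\delta^2$. ∎

### B. Partial Observation Theorem

*Theorem 4:* Let $u\ge0$ and $k=\lceil NRI\log(12N)+u\rceil+3$. Under (1), with probability at least $1-e^{-u}$, Algorithm 1 satisfies
$$\sup_{P\in\mathfrak P}|\widehat q(P)-q(P)|\le C\left(\sqrt{\frac km}+\frac{\sqrt{R^Nk}}m\right).\tag{7}$$
On this event, $\mathcal E(\widehat P)$ is at most twice the right-hand side.

*Proof:* If $k\ge m$, the bound follows from the clipping. Assume that $k<m$.

For $P\in\mathcal N_j$, the increment $M=P-\pi(P)$ has rank at most $2D$, and $\|M\theta\|\le\|M\|_2\le2^{1-j}$. Lemma 2 gives $\log|\mathcal N_j|\le(j+1)NRI\log(12N)$. Hence the probability that (4) fails for any increment is at most
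$$2\sum_{j\ge0}e^{-(j+1)(u+3)}\le e^{-u}.$$
Outside this event, the error accumulated along any chain is at most
$$C\sum_{j\ge0}2^{-j}(j+1)\left(\sqrt{\frac km}+\frac{\sqrt{Dk}+k}m\right).$$
Replacing $P$ by its nearest element of $\mathcal N_h$ changes $q$ by at most $1/m$. Since $k/m\le\sqrt{k/m}$, we obtain (7). The last assertion holds because $\widehat P$ maximizes $\widehat q$. ∎

*Remark 2:* The set $\mathfrak P$ contains every rank tuple bounded by $(R,\ldots,R)$. Thus (7) estimates the optimal captured energy for all these tuples at once. Ranks can therefore be compared before there are enough observations to fit a core.

Theorem 4 gives the upper bounds in parts 2 and 3 of Theorem 1. For part 2, take $u=\log m\le N\log R$, and note that $\sqrt{k/m}\le\sqrt{Dk}/m$ when $m\le D$. For part 3, take $u=\log(2/\varepsilon)$. In both cases, we use $\mathcal E\le1$ on the exceptional event.

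### C. Recovery Bound at Every Sample Size

For large $m$, the term $\sqrt{RI/m}$ in (7) is too large. We remove it by discarding poor candidates in rounds and applying Lemma 3 to the survivors. This follows the localization principle of [17], except that the metric $\rho$ must itself be estimated.

*Theorem 5:* For $N\ge2$, $1\le R\le I$, and $m\ge2$, there is an estimator such that, under (1),
$$\mathcal E(\widehat P)\le C_N\psi(m)\log^3m$$
with probability at least $1-1/m$.

*Proof:* Put $\ell=\lceil\log_2m\rceil$, and form $\ell+1$ batches of size $s=\lfloor m/(\ell+1)\rfloor$. Let $\mathcal N$ be the $(1/m)$-net of Lemma 2. Let $P^\circ$ maximize $q$ on $\mathcal N$, so that $\mathcal E(P^\circ)\le1/m$. Set
$$k=\lceil2\log|\mathcal N|\rceil+3\ell\le C_NRI\ell,\qquad\varepsilon_0=\frac{k+\sqrt{Dk}}s.$$

*Estimating the metric.* Use the first batch to compute
$$\widehat\rho(P,Q)^2=\max\{0,\widehat Q((P-Q)^2,k)\},\qquad P,Q\in\mathcal N.$$
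The matrix $M=(P-Q)^2$ satisfies $\|M\|_2\le1$ and $\|M\theta\|\le\rho(P,Q)$. By Lemma 1 and a union bound, except with probability $2e^{-3\ell}$, all pairs satisfy
$$|\widehat\rho^2-\rho^2|\le\tfrac12\rho^2+C\varepsilon_0.\tag{8}$$

*One round.* Suppose that we have a set $\mathcal A\subseteq\mathcal N$ containing $P^\circ$, and a known number $\eta\in[\varepsilon_0,1]$ such that $\mathcal E\le\eta$ on $\mathcal A$. Let $\delta_j=2^{-j}$, and let $h\le\ell$ be the largest integer with $\delta_h^2\ge\eta$.

For $0\le j\le h$, choose a maximal subset $\mathcal A_j\subseteq\mathcal A$ whose pairwise $\widehat\rho$-distances exceed $\kappa\delta_j$. Here $\kappa$ is a sufficiently large constant depending on $N$. By (8), a ball from Lemma 3 with $\delta=\delta_j$ contains at most one member of $\mathcal A_j$. Hence
$$\log|\mathcal A_j|\le C_NR^2\ell/\delta_j^2.\tag{9}$$

Put $\mathcal A_{h+1}=\mathcal A$. By maximality, each member of $\mathcal A_j$, $j\ge1$, has a parent in $\mathcal A_{j-1}$ within $\widehat\rho$-distance $\kappa\delta_{j-1}$. By (8), the corresponding $\rho$-distance is at most $C_N\delta_j$. Members of $\mathcal A_0$ have parent $0$.

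On a fresh batch, estimate the difference in $q$ between each member of $\mathcal A_j$ and its parent, using Lemma 1 with parameter
$$k_j=\lceil\log|\mathcal A_j|\rceil+3\ell\le k.$$
Each level fails with probability at most $2e^{-3\ell}$. By (9), the error at a level $j\le h$ is at most $C_N(R\sqrt{\ell/s}+\varepsilon_0)$. At level $h+1$, it is at most
$$C_N\big(\sqrt{\eta k/s}+\varepsilon_0\big)\le\eta/8+C_N\varepsilon_0.$$
Summing along the chains gives estimates $\widehat q$ on $\mathcal A$ with uniform error at most $\beta=\eta/8+\varepsilon_1$, where
$$\varepsilon_1=C_N\ell\big(R\sqrt{\ell/s}+\varepsilon_0\big)\ge\varepsilon_0.$$

Keep the projections with $\widehat q(P)\ge\max_{\mathcal A}\widehat q-2\beta$. Then $P^\circ$ survives, and every survivor satisfies
$$\mathcal E(P)\le4\beta+1/m\le\eta/2+5\varepsilon_1.$$

*Iteration.* We have $\varepsilon_1\le C_N\ell^3\psi(m)$. If $10\varepsilon_1>1$, the theorem is trivial. Otherwise, start with $\mathcal A=\mathcal N$ and $\eta=1$, and replace $\eta$ by $\eta/2+5\varepsilon_1$ after each round. This keeps $\eta$ in $[10\varepsilon_1,1]$. After $\ell$ rounds, every survivor has
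$$\mathcal E\le2^{-\ell}+10\varepsilon_1\le11\varepsilon_1.$$
Output any survivor. The total failure probability is at most $2(\ell+1)^2e^{-3\ell}\le2^{-\ell}\le1/m$. ∎

Since $\mathcal E\le1$ and $1/m\le\psi(m)$, this proves the upper bound in part 1 of Theorem 1.

## VI. Lower Bounds

We now prove Theorem 2 and the lower bound in part 1 of Theorem 1. The latter implies the lower bounds in parts 2 and 3.

For Theorem 1, we may assume that $2R$ divides $I$. Otherwise, take the largest multiple $I'\le I$ of $2R$, and pad an instance of side $I'$ with zeros. Observations of the padded tensor can be simulated from those of the original. Restricting the estimated subspaces to the first $I'$ coordinates does not increase the approximation error. The lower bound thus loses at most a factor $2^N$.

Split each of the modes $2,\ldots,N$ into $R$ equal blocks. This divides the columns of the mode-1 unfolding into $D'$ equal *cells*. The tensors below depend on a column only through its cell. The bounds therefore remain valid when the factors of modes $2,\ldots,N$ are revealed. Any internal randomness of an estimator is included in the data.

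### A. Completion

Split mode 1 into $R$ equal blocks as well, and assign independent random signs to the resulting $R^N$ boxes. A given box is unobserved with probability $(1-R^{-N})^m\ge1-m/R^N$. On that event, its sign is independent of the data, so any prediction has mean squared error at least one. This proves part 1 of Theorem 2.

### B. A Random Core

Let $A\in\mathbb R^{I\times R}$ have independent rows $a_i$ that are uniform on the unit sphere. Let $G\in\mathbb R^{R\times D'}$ be an independent standard Gaussian matrix. Define $\mathcal Z$ to equal $(AG)_{ic}$ in row $i$ and cell $c$. Its entries have standard normal marginals, and its multilinear rank is at most $(R,\ldots,R)$. Put $z=I^{-N/2}\mathcal Z$.

*Lemma 4:* Suppose that $I\ge10^5R$, and that $\widehat P$ is computed from data $Y$ with $\mathrm{MI}(A;Y)\le10^{-5}RI$. With probability at least $0.06$,
$$\|z\|^2\ge\tfrac12\quad\text{and}\quad\|\widehat Pz\|^2\le\tfrac14.$$

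*Proof:* Each row satisfies $\mathbb Ee^{\langle v,a_i\rangle}\le e^{\|v\|^2/(2R)}$. Let $P_1$ be a fixed projection of rank at most $R$, and let $H$ be an independent standard Gaussian $I\times R$ matrix. Then
$$\mathbb Ee^{R\|P_1A\|_F^2/4}=\mathbb Ee^{\sqrt{R/2}\,\langle P_1H,A\rangle}\le\mathbb Ee^{\|P_1H\|_F^2/4}\le2^{R^2/2}.$$
Consequently,
$$\Pr\{\|P_1A\|_F^2>I/144\}\le e^{-RI/576}\,2^{R^2/2}\le e^{-RI/1000}.$$
By (F4), $\|\widehat P_1A\|_F^2\le I/144$ except with probability $0.02$.

The standard Gaussian norm bound gives $\|G\|_2\le6\sqrt{D'}$ except with probability $e^{-8}$. On these two events,
$$\|\widehat Pz\|^2\le\frac{\|\widehat P_1A\|_F^2\,\|G\|_2^2}{ID'}\le\frac14.$$
Finally, $\mathbb E\|z\|^2=1$ and $\mathbb E\|z\|^4\le3$. The Paley–Zygmund inequality gives $\Pr\{\|z\|^2\ge1/2\}\ge1/12$. Subtracting the two failure probabilities completes the proof. ∎

*Noisy observations.* Let $\Omega=(\omega_1,\ldots,\omega_m)$. For $0<\tau\le1/2$, put
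$$w_t=\sqrt\tau\,\mathcal Z_{\omega_t}+\sqrt{1-\tau}\,g_t,$$
where the $g_t$ are independent standard normal variables.

Given $A$ and $\Omega$, the vector $w$ is centered Gaussian with covariance $\mathrm{Id}+\tau\Delta$, where $\Delta\succeq-\mathrm{Id}$. The diagonal of $\Delta$ is zero. An off-diagonal entry equals $\langle a_i,a_{i'}\rangle$ if the two observations lie in the same cell and in rows $i,i'$, and it is zero otherwise. Its second moment is therefore at most
$$\frac1{D'}\left(\frac1I+\frac1R\right)\le\frac2D.$$

Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the KL divergence to the standard Gaussian law is at most $\tau^2\|\Delta\|_F^2/2$. If instead we condition on both $A$ and $G$, the mean divergence to $N(0,(1-\tau)\mathrm{Id})$ is $m\tau/(2(1-\tau))$. Hence
$$\mathrm{MI}(A;\Omega,w)\le\min\{\tau^2m^2/D,\ \tau m\}.\tag{10}$$
Choose
$$\tau=\min\left\{\frac12,\ 10^{-5}\,\frac{\max\{RI,\sqrt{DRI}\}}m\right\}.$$
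Then (10) is at most $10^{-5}RI$.

To satisfy (1), let $y_t$ be $w_t$ clipped to $[-20,20]$ and divided by $20$. Given $A$ and $G$, the mean tensor is $\mathcal X=f(\sqrt\tau\mathcal Z)/20$, entrywise. Here $f(x)$ is the expectation of the clipped variable $x+\sqrt{1-\tau}\,g_1$.

We have $f(0)=0$ and $0\le f'\le1$. Also, $1-f'(x)\le\Pr\{|g_1|>10\}$ for $|x|\le10$. Thus
$$|f(x)-x|\le|x|\big(\Pr\{|g_1|>10\}+\mathbf 1\{|x|>10\}\big).$$
It follows that $\mathbb E\|20\theta-\sqrt\tau z\|^2\le10^{-10}\tau$. In particular, $\|20\theta-\sqrt\tau z\|\le0.01\sqrt\tau$ except with probability $10^{-6}$.

Some member of $\mathfrak P$ fixes $z$. By Lemma 4, with probability at least $1/20$,
$$400\,\mathcal E(\widehat P)\ge\tau\big[(2^{-1/2}-0.01)^2-0.51^2\big]\ge\tau/5.$$
Therefore,
$$\mathfrak R(m)\ge c_N\min\left\{1,\frac{RI+\sqrt{R^{N+1}I}}m\right\}.\tag{11}$$

*Noiseless observations.* Now we observe $\mathcal Z_{\omega_t}$, with $m\le c_N\min\{D,\sqrt{DRI}\}$. Each cell receives at most $c_NR$ observations on average. By the binomial tail bound, some cell receives at least $R/2$ observations with probability at most
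$$R^{N-1}(2ec_N)^{R/2}\le0.001,$$
provided that $c_N$ is small enough. On this event, which depends only on $\Omega$, erase the observed values.

Otherwise, consider a cell with $r<R/2$ distinct observed rows. Repeated observations of a row give no further information. Given $A$, the $r$ values are Gaussian, and their covariance is the Gram matrix of $r$ independent uniform unit vectors. Its determinant is $\prod_{j=1}^{r-1}b_j$, where $b_j$ has the $\mathrm{Beta}((R-j)/2,j/2)$ law.

If $r\ge2$, then $R>4$, and
$$\mathbb E[-\log b_j]\le\mathbb E[b_j^{-1}]-1=\frac j{R-j-2}\le\frac{4j}R.$$
The KL divergence to the standard Gaussian law is minus one half of the log determinant. Its mean is thus at most $r(r-1)/R$, and this also holds for $r\le1$.

The cells are independent given $A$ and $\Omega$. Summing over them bounds the mutual information by $m^2/(RD')=m^2/D\le10^{-5}RI$. Lemma 4 applies, and restoring the erased event costs probability at most $0.001$. This proves part 2 of Theorem 2.

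### C. Nearly Equal Singular Values

It remains to prove the lower bound of order $R/\sqrt m$ for $N\ge3$ and $R\ge2$. If $m<R^3$, then $R/\sqrt m\le\sqrt{R^{N+1}I}/m$, and (11) suffices. Assume that $m\ge R^3$, and put $\tau=R/(4\sqrt m)\le1/(4\sqrt R)$.

Split mode 1 into $2R$ equal blocks. Let $O$ be the $I\times2R$ matrix of normalized block indicators. Since $D'\ge2R$, we can take $H\in\mathbb R^{2R\times D'}$ with entries
$$H_{ac}=\cos(2\pi ac/D')+\sin(2\pi ac/D').$$
Then $HH^T=D'\,\mathrm{Id}$ and $|H_{ac}|\le\sqrt2$.

Let $S$ be an $R\times R$ matrix of independent random signs, and put
$$\Upsilon=\frac1{\sqrt R}\begin{pmatrix}0&S\\S^T&0\end{pmatrix}.$$
Define $\mathcal X$ to equal $\frac14((\mathrm{Id}+\tau\Upsilon)H)_{ac}$ in block $a$ and cell $c$. Its entries are at most $1/\sqrt2$ in magnitude. Adding Gaussian noise of variance $1/2$ gives a law satisfying (1), with
$$\theta_{(1)}\theta_{(1)}^T=\frac{O(\mathrm{Id}+\tau\Upsilon)^2O^T}{32R}.$$

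Let $\sigma_j$ be the singular values of $S/\sqrt R$, so that $\sum_j\sigma_j^2=R$. All other modes have rank at most $R$, and hence
$$32Rq^*\ge\sum_j(1+\tau\sigma_j)^2=R+2\tau\sum_j\sigma_j+\tau^2R.$$
The matrix $F=O^T\widehat P_1O$ satisfies $0\preceq F\preceq\mathrm{Id}$ and $\operatorname{tr}F\le R$. Since $\operatorname{tr}\Upsilon^2=2R$,
$$32Rq(\widehat P)\le R+2\tau\langle F,\Upsilon\rangle+2\tau^2R.$$
Subtracting gives
$$32R\,\mathcal E(\widehat P)\ge2\tau\Big(\sum_j\sigma_j-\langle F,\Upsilon\rangle\Big)-\tau^2R.\tag{12}$$

Direct expansion shows that $\mathbb E\sum_j\sigma_j^4\le2R$. Hölder's inequality then gives $\mathbb E\sum_j\sigma_j\ge R/\sqrt2$.

Let $Y$ denote the data. Comparison with the law at $\tau=0$ gives $\mathrm{MI}(S;Y)\le m\tau^2/16$. By Pinsker's inequality and independence of the signs,
$$\sum_{a,b}\mathbb E\big(\mathbb E[S_{ab}\mid Y]\big)^2\le2\,\mathrm{MI}(S;Y).$$
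Since $\|F\|_F\le\sqrt R$, the Cauchy–Schwarz inequality yields
$$\mathbb E\langle F,\Upsilon\rangle\le2\sqrt{2\,\mathrm{MI}(S;Y)}\le\frac R{4\sqrt2}.$$
Inserting these bounds in (12), and using $\tau\le1/4$, we obtain
$$\mathbb E\,\mathcal E(\widehat P)\ge\frac\tau{40}=\frac R{160\sqrt m}.$$
Together with (11), this completes the proof of Theorem 1. ∎

## VII. Conclusion and Future Work

Predicting the entries of a tensor and finding its Tucker factors have different statistical costs. For fixed $N\ge3$ and $2\le R\le cI$, the core contributes $\sqrt{R^{N+1}I}$ to the sample complexity of the factors, in place of $R^N$. The upper bound holds for arbitrary tensors under a second-moment condition, and it is attained without fitting a core.

Two questions remain. The first is whether the logarithmic gap in Theorem 1 can be closed when $m>R^N$. The second is the computational cost without side information. For exactly low-rank tensors, our polynomial-time bound is then of order $RI^{N/2}$ up to logarithms, and we have not proved that this is necessary.

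## Appendix A: Proof of Lemma 1

If $m<K$, the error is at most $\delta\le32\delta k/m$. Assume that $m\ge K$. Since $\|M_\pm\theta\|\le\|M\theta\|$, it suffices to treat $M\succeq0$ with failure probability $e^{-k}$.

Put $\mu=M^{1/2}\theta$, $z_a=Z_a-\mu$, and $s=\lfloor m/K\rfloor\ge m/(2K)$. By (2), the covariance $\Gamma$ of $z_a$ satisfies $\Gamma\preceq M/s$. Therefore,
$$\|\Gamma^{1/2}\mu\|\le\frac{\|M\theta\|}{\sqrt s},\qquad\|\Gamma\|_2\le\frac\delta s,\qquad\|\Gamma\|_F\le\frac{\delta\sqrt{2D}}s.\tag{13}$$

Write $z_B=\sum_{a\in B}z_a$. For $A\subseteq[K]$, define
$$W(A)=\max_{B\subseteq A}\left(K|\langle z_B,\mu\rangle|+\Big|\sum_{a\ne b\in B}\langle z_a,z_b\rangle\Big|\right).$$
Expanding (3) shows that
$$|Q(B)-\|\mu\|^2|\le8W(A)/K^2\qquad\text{for }B\subseteq A,\ |B|\ge K/2.\tag{14}$$

*The mean of $W([K])$.* The linear part contributes at most $K^2\|\Gamma^{1/2}\mu\|$. For a uniformly random subset $T\subseteq[K]$,
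$$\sum_{a\ne b\in B}\langle z_a,z_b\rangle=4\,\mathbb E_T\langle z_{B\cap T},z_{B\setminus T}\rangle.$$
It is thus enough to bound, for fixed $T$, the mean of
$$\max_{B\subseteq T^c}\sum_{a\in T}|\langle z_a,z_B\rangle|.$$
Condition on the variables in $T^c$ and apply (F2). With $v=\sum_{a\in T}\epsilon_az_a$, this mean is at most
$$K\,\mathbb E\max_{B\subseteq T^c}\|\Gamma^{1/2}z_B\|+4\sum_{b\in T^c}\mathbb E|\langle v,z_b\rangle|.$$

By independence, $\mathbb E\langle v,z_b\rangle^2\le K\|\Gamma\|_F^2$. A second application of (F2), with $\mathcal V=\{\Gamma^{1/2}x:\|x\|\le1\}$, gives
$$\mathbb E\max_{B\subseteq T^c}\|\Gamma^{1/2}z_B\|\le K\|\Gamma\|_2+4\sqrt K\,\|\Gamma\|_F.$$
Consequently, $\overline W=\mathbb EW([K])$ satisfies
$$\frac{\overline W}{K^2}\le C\left(\|\Gamma^{1/2}\mu\|+\|\Gamma\|_2+\frac{\|\Gamma\|_F}{\sqrt K}\right).\tag{15}$$

*Increasing the confidence.* Let $f$ be the least number of indices whose deletion leaves a set $A$ with $W(A)\le2\overline W$. The quantity $W(A)$ is increasing in $A$ and depends only on the variables indexed by $A$. Hence changing one variable changes $f$ by at most one.

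Markov's inequality gives $\Pr\{f=0\}\ge1/2$. The lower tail in (F1) then implies
$$\mathbb Ef\le\sqrt{(K\log2)/2}\le K/8.$$
The upper tail gives $\Pr\{f>K/4\}\le e^{-K/32}=e^{-k}$.

Outside this event, there is a set $A_*$ of size at least $3K/4$ with $W(A_*)\le2\overline W$. Taking $A=A_*$ in (3) bounds $\widehat Q$ from above through (14). For any other admissible $A$, the set $B=A\cap A_*$ has size at least $K/2$, and so (14) also bounds $\widehat Q$ from below. Thus
$$|\widehat Q(M,k)-\|\mu\|^2|\le16\overline W/K^2.$$
Now (13) and (15) give (4). ∎

## Appendix B: Proof of Theorem 3

Put $d=J^{N-1}$ and $B=\theta_{(1)}V$. Then $\operatorname{rank}B\le R$ and $\|B\|_F\le1$. The rows of $\theta_{(1)}$ lie in the tensor product of the column spaces of the other modes. By (5),
$$\|(\mathrm{Id}-\widehat P_1)\theta_{(1)}\|_F^2\le\gamma^{2-2N}\|(\mathrm{Id}-\widehat P_1)B\|_F^2.\tag{16}$$
Also, $\mathcal E(\widehat P)\le\sum_n\|(\mathrm{Id}-\widehat P_n)\theta_{(n)}\|_F^2$. It suffices to bound the right-hand side of (16).

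*The truncated mean.* A sample has the form $\zeta=y\sqrt I\,e_i\phi^T$. Here $i$ is uniform, $\phi$ is independent of $i$, and $\mathbb E\phi\phi^T=\mathrm{Id}$. For a fixed $F$, the matrix $Y=\zeta F$ has mean $BF$. By (1), for every matrix $T$ of the same size,
$$\mathbb EYY^T\preceq\|F\|_F^2\,\mathrm{Id},\qquad\mathbb EY^TY\preceq I\,F^TF,\qquad\mathbb E\langle Y,T\rangle^2\le\|F\|_2^2\|T\|_F^2.$$
In particular, a sample is discarded with probability at most $I/s$.

For any fixed $F'$, the Cauchy–Schwarz inequality bounds the Frobenius norm of the bias of $\widehat\mu(F)F'$ by $\|FF'\|_2\sqrt{I/s}$. Its total variance is at most $I\|FF'\|_F^2/s$. Hence
$$\mathbb E\|(\widehat\mu(F)-BF)F'\|_F^2\le2I\|FF'\|_F^2/s.\tag{17}$$
Let $\Lambda=\log(2I)$, and suppose that $F$ has at most $\max\{I,d\}$ columns. The same bias bound and (F3) give
$$\mathbb E\|\widehat\mu(F)-BF\|_2\le C_N\Lambda\,\frac{\|F\|_F+\sqrt I\,\|F\|_2}{\sqrt s}.\tag{18}$$

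*The first batch.* For $\Delta=\widehat B-B$, (17) and (18) yield
$$\mathbb E\|\Delta B^T\|_F^2\le\frac{2I}s,\qquad\mathbb E\|\Delta\|_F^2\le\frac{2Id}s,\qquad\mathbb E\|\Delta\|_2\le C_N\Lambda\frac{\sqrt d+\sqrt I}{\sqrt s}.\tag{19}$$
Put $F_1=\widehat B^T\Pi$ and $F_2=\widehat B^T(\mathrm{Id}-\Pi)$. Since $B$ has rank at most $R$, the Eckart–Young theorem gives the last two of the following bounds, and the triangle inequality gives the first:
$$\|F_1\|_F\le1+\sqrt R\,\|\Delta\|_2,\qquad\|F_2\|_F\le\|\Delta\|_F,\qquad\|F_2\|_2\le\|\Delta\|_2.\tag{20}$$

*The second batch.* We have
$$\widehat G-BB^T=(\widehat\mu(F_1)-BF_1)+(\widehat\mu(F_2)-BF_2)+B\Delta^T.$$
Let $\beta$ be the supremum of $|\operatorname{tr}(P_1(\widehat G-BB^T))|$ over rank-$R$ orthogonal projections $P_1$. Then
$$\beta\le\sqrt R\,\|\widehat\mu(F_1)-BF_1\|_F+R\,\|\widehat\mu(F_2)-BF_2\|_2+\sqrt R\,\|B\Delta^T\|_F.$$
Condition on the first batch, and apply (17) to $F_1$ and (18) to $F_2$. Taking expectations and using (19) and (20), we obtain
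$$\mathbb E\beta\le C_N\left(\sqrt{\frac{RI}s}+\Lambda^2\,\frac{R\sqrt{Id}+RI}s\right).$$

The projection $\widehat P_1$ maximizes $\operatorname{tr}(P_1\widehat G)$, and some rank-$R$ projection fixes $B$. Therefore $\|(\mathrm{Id}-\widehat P_1)B\|_F^2\le2\beta$. Substituting in (16) and summing over the modes proves the error bound. All matrices used by the algorithm have polynomial size for fixed $N$, which gives the running time. ∎

## References

[1] Y. Liu, F. Shang, W. Fan, J. Cheng, and H. Cheng, "Generalized higher order orthogonal iteration for tensor learning and decomposition," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[2] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Rev.*, vol. 51, 2009.

[3] M. Yuan and C.-H. Zhang, "Incoherent tensor norms and their applications in higher order tensor completion," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

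[4] D. Xia and M. Yuan, "On polynomial time methods for exact low-rank tensor completion," *Found. Comput. Math.*, vol. 19, 2019.

[5] D. Xia, M. Yuan, and C.-H. Zhang, "Statistically optimal and computationally efficient low rank tensor completion from noisy entries," *Ann. Statist.*, vol. 49, 2021.

[6] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Commun. Pure Appl. Math.*, vol. 71, 2018.

[7] C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen, "Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees," *Ann. Statist.*, vol. 49, 2021.

[8] S. Cao, P. Liang, and G. Valiant, "One-sided matrix completion from two observations per row," in *Proc. ICML*, 2023.

[9] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[10] J. Li and M. K. Ng, "Tensor completion using subspace information," arXiv:2609.24501, 2026.

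[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.

[12] L. Beretta, N. Harms, and C. Koch, "Feature selection and junta testing are statistically equivalent," arXiv:2505.04604, 2025.

[13] G. Blanchard and J.-B. Fermanian, "Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure," arXiv:2109.01730, 2021.

[14] E. Joly and G. Lugosi, "Robust estimation of U-statistics," *Stochastic Process. Appl.*, vol. 126, 2016.

[15] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, vol. 47, 2019.

[16] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[17] V. Koltchinskii, "Local Rademacher complexities and oracle inequalities in risk minimization," *Ann. Statist.*, vol. 34, 2006.

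[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
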